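# On Deadlock in Large-Scale Batch-Processing Systems with Many Job Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a closed system in which $n$ clients submit jobs whose types are drawn independently from $r$ possibilities, and each type is sent to the servers only in full batches. Such a system deadlocks when every client is waiting in an incomplete batch. For bounded batch sizes and $r\to\infty$, we determine the number of clients needed to avoid an early deadlock, and we show that it depends on how the system is started. With a common batch size $k$, it is $(k-1)/2$ per type if the first batch of each type is shortened at random. From an empty batcher and with equally likely types, it is strictly larger for every $k\ge3$, and twice as large as $k\to\infty$. With Zipf-distributed types it is asymptotic to $e^{-\gamma}k$, where $\gamma$ is Euler's constant. Above the threshold, and under regularity conditions, we prove an exponential limit law for the lifetime with its exact prefactor, and we find the FCFS throughput over subexponential horizons. As a by-product, the density conjecture fails for the stochastic sandpile on the complete graph for every toppling threshold $k\ge 3$.

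## 1 Introduction

Databases can amortize overhead by merging similar queries. Kar et al. [1] model this by a closed network of $n$ clients, a batcher and $m$ servers, and derive the asymptotically optimal batch size from a mean-field limit. Their model has three distinguishing features. A client has at most one outstanding job, only jobs of the same type are merged, and a batch is released only when it is full. They prefer the last rule to a timer because batches of a fixed size can reuse compiled queries.

Together these features allow the system to stop for good. If all clients wait in incomplete batches, nobody is left to complete one. This cannot happen in the limit taken in [1], where the batch sizes and the number $r$ of types are fixed while $n$ grows. But a type is a query template, and an application may have many. We therefore ask: *how many clients keep a system with many job types alive, and for how long?*

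For a common batch size $k$ there are two natural guesses. In the worst case the batcher holds $r(k-1)$ jobs, and on average it holds half as many. Neither is the answer in general. When the batcher starts empty, the first batches of all types fill at about the same time, and its content overshoots the long-run mean. The system must survive this first wave. Our contributions are as follows.

- **Threshold.** For arbitrary type probabilities and batch sizes we give finite-size bounds on either side of an explicit threshold $H^*$ (Theorem 2). They are independent of the servers and of the scheduling policy. We evaluate $H^*$ for uniform and Zipf types, and show that randomizing only the first batch of each type attains the smallest possible threshold (Theorem 3).
- **Lifetime.** Suppose that batch sizes are bounded, the type distribution is spread out, and $n$ lies between $H^*$ and the worst case with margins of order $r$. Then the number of jobs submitted before deadlock is asymptotically exponential, and we find its mean up to a factor $1+o(1)$ (Theorem 4).
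- **Throughput.** For bounded batch sizes, FCFS service, and $m$, $n$ and $n-H^*$ of order $r$, we find the throughput over long but subexponential horizons (Theorem 5). The formula of [1] acquires a new term, and the optimization acquires a new constraint.

Section 2 reviews related work and Section 3 sets up the model. Sections 4 to 6 prove the three results above. Section 7 applies them to sandpiles, and Section 8 concludes. Two computations are deferred to the Appendix.

## 2 Related Work

We discuss batching in queues first, and then particle systems with the same combinatorial structure.

Closed networks with batch service have been studied for their product forms, e.g., in [2]. Our model is that of [1], which treats a fixed number of types and does not discuss deadlock. Its two-type chain is stated to be irreducible, which tacitly requires $n>k_1+k_2-2$. In ball recycling [3], a controller repeatedly chooses a non-empty bin and rethrows its balls, so there is no deadlock. That counters of our kind become independent and uniform, possibly after oscillating, is familiar from $(S,s)$ inventories [4, 5].

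The closest mathematical work concerns sandpiles on the complete graph. An example of Levine, reported by Fey and Meester [6, Example 7], reduces the stochastic sandpile with threshold two to the Ehrenfest urn and locates its transition at density $1/2$. This is our system with $k=2$ and equally likely types, and Proposition 1 extends that reduction. Campailla and Forien [7] prove that the stationary density is also $1/2$. They predict the value $(k-1)/2$ for threshold $k$ [7, Sect. 3.1]. For activated random walk, Junge, Kaufman and Meisel [8] prove that the two densities agree and obtain a Gumbel law for the stationary mass. In Section 7 we borrow their holding area for moving particles and their union bound.

The urns in [6, 8] are one-dimensional reversible chains whose means relax monotonically, and the supercritical lifetime is shown there to be exponentially large without its rate. For $k\ge3$ our chain is not reversible and the content of the batcher is not Markov. The overshoot then separates the two densities. Such a separation was known for deterministic [9] and quenched [6] toppling rules.

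Our lifetime proof is a rigorous instance of Aldous's clumping heuristic [10]. The throughput proof uses monotonicity in the arrival times, in the spirit of [11].

## 3 Queueing Model and Deadlock

There are $n$ clients, all initially active. An active client thinks for an exponential time of rate $\lambda$, submits a job, and becomes active again when that job has been served. Each job independently has type $i\in\{1,\dots,r\}$ with probability $p_i>0$. Once the batcher holds $k_i\ge2$ jobs of type $i$, they leave as one batch for a station with $m$ servers. As in the mean-field model of [1], batching is instantaneous. A batch of type $i$ needs an exponential service time with mean $g_i$. The station is work conserving.

We allow the batcher to begin with $U_i\in\{0,\dots,k_i-1\}$ dummy jobs of type $i$, which belong to no client. The $U_i$ are independent of each other and of everything else. In the **cold start**, $U_i=0$. In the **staggered start**, $U_i$ is uniform, so the first batch of type $i$ has a uniformly distributed number of real jobs.

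Let $N_i[j]$ be the number of type $i$ jobs among the first $j$ submissions, and put
$$Y_i[j]=(U_i+N_i[j])\bmod k_i,\qquad W_i[j]=\min(N_i[j],Y_i[j]),\qquad S[j]=\sum_iW_i[j].$$
The type sequence defines these for all $j\ge0$. After $j$ submissions, $W_i[j]$ real jobs of type $i$ are in the batcher. Note that $W_i=Y_i$ once $N_i\ge k_i$. The **lifetime** $T$ is the total number of jobs ever submitted. We write
$$\bar H=\tfrac12\sum_i(k_i-1),\qquad V=\sum_i(k_i-1)^2,\qquad |y|=\sum_iy_i .$$

**Proposition 1.** *We have $T=\inf\{j:S[j]=n\}$. In particular, $T$ does not depend on $m$, $\lambda$, the service times or the scheduling policy. It is almost surely finite if $n\le2\bar H$, and infinite otherwise.*

*Proof.* If $S[j]<n$ after the $j$-th submission, then some client is thinking or belongs to a released batch, so another submission follows. If $S[j]=n$, none does. Always $S\le2\bar H$. Conversely, $Y$ is an irreducible random walk on $\prod_i\mathbb Z_{k_i}$ and eventually equals $W$, so $S$ reaches $2\bar H$. It starts at $0$ and rises by at most one per step, so it visits every level in between. ∎

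To make the types independent, we advance the index $j$ by an independent Poisson clock $\Pi$ of rate one, with rings $\Gamma_1<\Gamma_2<\cdots$. This clock is not physical time. Write $Y(t)=Y[\Pi(t)]$, and likewise $W(t)$ and $S(t)$, and let $\tilde T=\Gamma_T$.

The $Y_i(t)$ are independent cyclic walks of rates $p_i$, and the uniform law $\boldsymbol\pi$ is stationary for $Y$. The characters of $\mathbb Z_{k_i}$ are eigenfunctions of the transition operator of $Y_i$, with eigenvalues $\exp(p_it(\omega^l-1))$, where $\omega=e^{2\pi\mathrm i/k_i}$. Hence
$$\big|k_i\,\mathbb P(Y_i(t)=y'\mid Y_i(0)=y)-1\big|\le k_i\,e^{-(1-\cos(2\pi/k_i))p_it}.\tag{1}$$
Counting expected visits gives, for any set $B$ of states,
$$\mathbb P_{\boldsymbol\pi}(Y\text{ visits }B\text{ during }[0,t])\le(1+t)\,\boldsymbol\pi(B).\tag{2}$$

Asymptotic statements refer to a sequence of systems with $r\to\infty$, and "w.h.p." means with probability tending to one. Unless stated otherwise they assume, for a fixed $K$:

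**(A1)** $k_i\le K$ for all $i$.

The constants $c,C>0$ do not depend on $r$ and may change from line to line. We write $p_{\min}=\min_ip_i$.

## 4 The Deadlock Threshold

Define the mean content of the batcher and its peak by
$$H(t)=\mathbb E\,S(t),\qquad H^*=\sup_{t\ge0}H(t).$$
The following bounds hold for every finite system and every start.

**Theorem 2.** *Let $x>0$.*

*(i) If $n\le H(t)-x$ for some $t$, then $\mathbb P(T>2t)\le2e^{-2x^2/V}$.*

*(ii) If $n\ge H^*+x+1$, then $\mathbb P(\tilde T\le t)\le te^{-2x^2/V}$ for all $t$, and $\mathbb P(T\le N)\le4Ne^{-2x^2/V}$ for all integers $N\ge1$.*

*Proof.* The variables $W_i(t)\in[0,k_i-1]$ are independent. By Hoeffding's inequality, each of the events $S(t)\le H(t)-x$ and $S(t)\ge H(t)+x$ has probability at most $e^{-2x^2/V}$.

For part (i), the events $\{T>2t\}$ and $\{\Pi(t)\le2t\}$ are independent and together imply $S(t)<n$. The second has probability at least $1/2$.

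For part (ii), $\tilde T\le t$ requires a ring at some time $s\le t$ with $S(s-)=n-1$. The expected number of such rings is
$$\int_0^t\mathbb P(S(s)=n-1)\,ds\le te^{-2x^2/V}.$$
Finally, $\{T\le N\}$ and $\{\Gamma_N\le2N\}$ are independent and together imply $\tilde T\le2N$. Again the second has probability at least $1/2$. ∎

Under (A1), the threshold is therefore sharp. Fix $\varepsilon>0$. By (1), $|H(t)-\bar H|\le\varepsilon r/8$ for $t\ge C/p_{\min}$, so $H$ comes within $\varepsilon r/4$ of $H^*$ by time $C/p_{\min}$. Consequently, w.h.p.,
$$T\le C/p_{\min}\ \text{ if }n\le H^*-\varepsilon r,\qquad T\ge e^{cr}\ \text{ if }n\ge H^*+\varepsilon r.\tag{3}$$

To locate $H^*$, let
$$h_k(s)=\mathbb E[\mathrm{Poisson}(s)\bmod k],\qquad\rho_k=\sup_{s\ge0}h_k(s).$$
For the cold start, $H(t)=\sum_ih_{k_i}(p_it)$.

**Theorem 3.**

*(i) Every start has $H^*\ge\bar H$, and the staggered start has $H^*=\bar H$.*

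*(ii) For the cold start with $k_i=k$ and $p_i=1/r$, we have $H^*=r\rho_k$. Here $\rho_2=1/2$, whereas $(k-1)/2<\rho_k<k-1$ for every $k\ge3$. As $k\to\infty$,*
$$\rho_k\ge k-\sqrt{k\log k}-O(\sqrt k).$$

*(iii) For the cold start with $k_i=k$ and $p_i\propto1/i$,*
$$\lim_{k\to\infty}\lim_{r\to\infty}\frac{H^*}{rk}=e^{-\gamma}=0.561\ldots$$

*Proof.* For part (i), $H(t)\to\bar H$ by (1). Under the staggered start $Y(t)$ is uniform at all times, so $H(t)\le\mathbb E|Y(t)|=\bar H$.

For part (ii), we have $H(t)=rh_k(t/r)$. Expanding $y\mapsto y$ in the characters of $\mathbb Z_k$ gives
$$h_k(s)=\frac{k-1}2+\sum_{l=1}^{k-1}\frac{e^{s(\omega^l-1)}}{\omega^{-l}-1},\qquad\omega=e^{2\pi\mathrm i/k}.\tag{4}$$
For $k=2$ this equals $(1-e^{-2s})/2$. For $k\ge3$, the terms $l=1$ and $l=k-1$ are distinct and conjugate. Their sum is a nonzero damped sinusoid of angular frequency $\sin(2\pi/k)>0$, and all other terms decay strictly faster. Hence $h_k$ exceeds $(k-1)/2$ somewhere. Since $h_k$ is continuous, is below $k-1$ everywhere and tends to $(k-1)/2$, we also have $\rho_k<k-1$.

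Now let $s=k-\sqrt{k\log k}$ and $X\sim\mathrm{Poisson}(s)$. The Chernoff bound $\mathbb P(X\ge a)\le e^{-(a-s)^2/(2a)}$, valid for $a\ge s$, yields
$$h_k(s)=s-k\sum_{l\ge1}\mathbb P(X\ge lk)\ge s-\sqrt k-k\sum_{l\ge2}e^{-lk/8}.$$

Part (iii) is proved in Appendix A.1. ∎

The gap is visible at moderate batch sizes. We have $\rho_{10}\ge h_{10}(7)>5.3$, against a long-run mean of $4.5$, and $\rho_{100}\ge h_{100}(83)>79$, against $49.5$.

## 5 The Lifetime above the Threshold

We now refine the second half of (3). The type distribution must be spread out, in the following sense.

**(A2)** $\max_ip_i\to0$, $\;p_{\min}\ge r^{-K}$, and $D(t):=\sum_i\min(p_it,1)\ge\sqrt t/K$ for $1\le t\le r$.

Uniform types satisfy (A2). So do Zipf types for large $r$ and $K\ge3$: the indices $i>\sqrt r$ give $D(t)\ge t/3$ for $t\le\sqrt r$, and $D$ is non-decreasing.

For $\theta>0$, let $Z_i=\sum_{y=0}^{k_i-1}e^{\theta y}$, and let $\nu$ be the product of the laws $\nu_i(y)=e^{\theta y}/Z_i$. If $\bar H<n<2\bar H$, there is a unique $\theta$ for which $|Y|$ has mean $n$ under $\nu$. Let $\sigma^2$ be the corresponding variance, and set
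$$I=\theta n-\sum_i\log\frac{Z_i}{k_i},\qquad\delta=1-\sum_i\frac{p_ik_i}{Z_i},\qquad\Lambda=\frac{\delta\,e^{-I}}{\sigma\sqrt{2\pi}}.$$

**Theorem 4.** *Assume (A1), (A2) and $H^*+\varepsilon r\le n\le2\bar H-\varepsilon r$ for a fixed $\varepsilon>0$. Then*

*(i) $\Lambda T$ converges in distribution to an exponential variable with mean one;*

*(ii) $\Lambda\,\mathbb ET\to1$.*

Thus the start decides whether the system survives the first wave, but does not enter the limit law. The type probabilities enter $\Lambda$ only through $\delta$.

We first record three facts that need only (A1). Let $b=\lceil r/p_{\min}\rceil$.

- **(B1)** By (1), there is $\kappa_r\to0$ such that, for $t\ge b$ and any initial state, the law of $Y(t)$ lies between $(1-\kappa_r)\boldsymbol\pi$ and $(1+\kappa_r)\boldsymbol\pi$.
- **(B2)** W.h.p. $W(t)=Y(t)$ for all $t\ge b$, because $r\,\mathbb P(\mathrm{Poisson}(r)<K)\to0$.
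- **(B3)** If $n\ge H^*+\varepsilon r$ and $\log b=o(r)$, then $\tilde T>b$ w.h.p., by Theorem 2.

We also use the following form of the local limit theorem (cf. [12, Ch. VII]). Consider $r$ independent variables in $\{0,\dots,K\}$, each taking the values $0$ and $1$ with probability at least $c$. If their sum $X$ has mean $M$ and variance $v^2$, then $v^2\asymp r$ and, uniformly over such families,
$$\sup_{x\in\mathbb Z}\Big|v\,\mathbb P(X=x)-\tfrac1{\sqrt{2\pi}}e^{-(x-M)^2/(2v^2)}\Big|\to0.\tag{5}$$
This follows by Fourier inversion, since the third moments are bounded and each characteristic function has modulus at most $e^{-c'z^2}$ for $|z|\le\pi$.

*Proof of Theorem 4.* The mean of $\nu_i$ is at most $(k_i-1)/2+K^2\theta$ and at least $k_i-1-K^2e^{-\theta}$. Hence $\theta$ stays in a compact subset of $(0,\infty)$, so $\nu_i(y)\ge c$ and $\delta\ge c$. Let $\mathcal E=\{y:|y|=n\}$ and $q=\boldsymbol\pi(\mathcal E)$. By (5),
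$$q=e^{-I}\nu(\mathcal E)\sim\frac{e^{-I}}{\sigma\sqrt{2\pi}},\qquad\text{so}\quad\Lambda\sim\delta q.$$
By Hoeffding's inequality, $q\le e^{-cr}$. Put $L=rb$, which is polynomially bounded in $r$.

**Step 1: late returns to $\mathcal E$ are rare.** We claim that
$$u(t):=\mathbb P_{\boldsymbol\pi}(Y(t)\in\mathcal E\mid Y(0)\in\mathcal E)\le Ce^{-cD(t)}.\tag{6}$$
Let $f_i(y)=e^{\theta y/2}$. Under the uniform law, $f_i$ has second moment $Z_i/k_i\le C$ and variance at least $c$. Expanding it in characters gives
$$\mathbb E_{\boldsymbol\pi}[f_i(Y_i(0))f_i(Y_i(t))]\le\frac{Z_i}{k_i}-\mathrm{Var}(f_i)\,(1-e^{-cp_it})\le\frac{Z_i}{k_i}\,e^{-c'\min(p_it,1)}.$$

Let $\Phi=\prod_if_i(Y_i(0))f_i(Y_i(t))$, and let $\mathbb Q$ be the probability measure with density proportional to $\Phi$ with respect to $\mathbb P_{\boldsymbol\pi}$. Under $\mathbb Q$ the $Y_i(0)$ are still independent. Each of their values has probability at least $c$, because $1\le f_i\le C$. So (5) gives $\mathbb Q(Y(0)\in\mathcal E)\le C/\sqrt r$. When $Y(0)$ and $Y(t)$ are both in $\mathcal E$ we have $\Phi=e^{\theta n}$, and therefore
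$$\mathbb P_{\boldsymbol\pi}(Y(0),Y(t)\in\mathcal E)\le e^{-\theta n}\,\mathbb E_{\boldsymbol\pi}[\Phi]\;\mathbb Q(Y(0)\in\mathcal E)\le\frac{C}{\sqrt r}\,e^{-I-cD(t)}.$$
Dividing by $q$ proves (6).

Let $u_j$ be the same return probability for $j$ steps of the discrete chain, so that $u(t)=\sum_ju_j\,\mathbb P(\Pi(t)=j)$. Fix $J\ge7$. For $J<j\le2L$, Chebyshev's inequality gives
$$\int_{J/2}^{4L}\mathbb P(\Pi(t)=j)\,dt=\mathbb P(J/2\le\Gamma_{j+1}\le4L)\ge\tfrac12.$$
By (6) and (A2),
$$\sum_{J<j\le2L}u_j\le2\int_{J/2}^{4L}u(t)\,dt\le C\int_{J/2}^\infty e^{-c\sqrt t}\,dt+CLe^{-c\sqrt r}.\tag{7}$$
The right-hand side vanishes when we let $r\to\infty$ and then $J\to\infty$.

**Step 2: the escape probability is $\delta$.** The time reversal of the discrete chain subtracts one from coordinate $i$, modulo $k_i$, with probability $p_i$. Start it uniformly on $\mathcal E$, and let $e_j$ be the probability that it avoids $\mathcal E$ at steps $1,\dots,j$. Its return probabilities are again $u_j$, so $e_J-e_{2L}$ is non-negative and bounded by (7).

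Since $\max_ip_i\to0$, the first $J$ coordinates chosen are distinct w.h.p. The uniform law on $\mathcal E$ is $\nu$ conditioned on $\mathcal E$. Applying (5) with and without these $J$ coordinates shows that their initial values have joint law $(1+o(1))\prod\nu_i$, uniformly in the choice of coordinates.

A step at coordinate $i$ changes the sum by $k_i-1$ if that coordinate is $0$, and by $-1$ otherwise. So, up to $o(1)$ in total variation, the first $J$ increments of the sum are those of a random walk with i.i.d. steps in $\{-1,\dots,K-1\}$ and mean
$$\sum_ip_i\,(k_i\nu_i(0)-1)=-\delta.$$

For any random walk on $\mathbb Z$, the number of distinct sites visited in $j$ steps, divided by $j$, converges in probability to the probability of never returning to the origin [13, Sect. 4]. Our walk has drift $-\delta$ and skips no site on its way down, so this probability is $\delta$. By Hoeffding's inequality, a return after step $J$ has probability at most $Ce^{-cJ}$. Thus $|e_J-\delta|\le Ce^{-cJ}+o(1)$.

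**Step 3: one window.** Decompose by the first visit to $\mathcal E$ and reverse time. The stationary discrete chain first visits $\mathcal E$ at step $j$ with probability $qe_j$. Hence
$$a:=\mathbb P_{\boldsymbol\pi}(Y\text{ visits }\mathcal E\text{ during }[0,L])=q\;\mathbb E\sum_{j=0}^{\Pi(L)}e_j .$$
As $e_j$ is non-increasing, $(1-o(1))\,e_{2L}\le a/(qL)\le e_J+(J+1)/L$. Steps 1 and 2 now give $a\sim\delta qL\sim\Lambda L$.

**Step 4: many windows.** Divide time into periods, each consisting of a gap of length $b$ followed by a window of length $L$. Let $\tau$ be the first time $t\ge b$ at which $Y(t)\in\mathcal E$. By (B1), given the past before a period, its window contains a visit to $\mathcal E$ with probability between $(1-\kappa_r)a$ and $(1+\kappa_r)a$. By (B1) and (2), each gap other than the first contains a visit with probability at most $2q(1+b)$. So, from any initial state,
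$$(1-(1+\kappa_r)a)^\ell-2\ell q(1+b)\le\mathbb P(\tau>\ell(b+L))\le(1-(1-\kappa_r)a)^\ell .$$
Take $\ell\sim x/a$ for a fixed $x>0$. The gap term is $O(b/L)$, so both sides tend to $e^{-x}$. Thus $\Lambda\tau$ has an exponential limit law. The upper bound also gives $\mathbb E\tau\le(1+o(1))/\Lambda$, uniformly in the initial state.

By (B2) and (B3), $\tilde T=\tau$ w.h.p. Moreover $\tilde T/T\to1$ in probability, since $T\ge n\to\infty$. This proves (i).

For (ii), let $R$ be the first time at which every type $i$ has received $k_i$ jobs. Then $\mathbb ER\le\sum_ik_i/p_i=o(1/\Lambda)$. After $R$ we have $S=|Y|$, so the strong Markov property gives
$$\mathbb ET=\mathbb E\tilde T\le\mathbb ER+(1+o(1))/\Lambda.$$
The matching lower bound follows from (i) and Fatou's lemma. ∎

For example, take equally likely types, a common $k$, and $n/r\to\rho<k-1$. Below the threshold, $r^{-1}\log T\to0$ in probability. Above it, $r^{-1}\log T\to I_k(\rho)$, where $I_k$ is the Cramér rate function of the uniform law on $\{0,\dots,k-1\}$. For the staggered start this limit is continuous at the threshold. For the cold start and $k\ge3$, it **jumps** from $0$ to $I_k(\rho_k)>0$.

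## 6 Throughput and Optimal Batch Size

### 6.1 Asymptotic Throughput

When $n\le2\bar H$, the steady-state throughput is zero. The relevant quantity is then the throughput over a long period before deadlock. Let $a_j$ be the physical time of the $j$-th submission. We assume:

**(A3)** Service is FCFS, and $\lambda$, $m/r$, $n/r$ and all $g_i$ lie in $[1/K,K]$.

**Theorem 5.** *Assume (A1), (A3) and $n\ge H^*+\varepsilon r$ for a fixed $\varepsilon>0$. Let $N\ge r^3/p_{\min}$ with $\log N=o(r)$. Then $T\ge N$ w.h.p., and $N/(\Theta a_N)\to1$ in probability, where*
$$\Theta=\min\left(\frac{m}{\sum_ip_ig_i/k_i},\ \frac{n-\bar H}{1/\lambda+\sum_ip_ig_i}\right).\tag{8}$$

We compare the system with a timetable. The type sequence and the start determine the batches. Let batch $\beta$ be completed by job $f(\beta)$ and have service time $d_\beta$. Let $\eta_l$ be the think time that follows the service of job $l$, and let $\eta^0_1,\dots,\eta^0_n$ be the initial think times.

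**Lemma 6.** *Let $\hat a_1\le\dots\le\hat a_N$, and put $\hat e_\beta=\hat a_{f(\beta)}+d_\beta$. Suppose that for each $j\le N$:*

*(a) at least $j$ of the numbers $\eta^0_1,\dots,\eta^0_n$ and $\hat e_\beta+\eta_l$ (with $f(\beta)<j$ and $l\in\beta$) are at most $\hat a_j$;*

*(b) at most $m-1$ batches with $f(\beta)<j$ have $\hat e_\beta>\hat a_j$.*

*Then, under FCFS, $T\ge N$ and $a_j\le\hat a_j$ for all $j\le N$.*

*Proof.* We show by induction that job $j$ is submitted by time $\hat a_j$, and that a batch completed by it enters service by then. If this holds for all smaller indices, each batch with $f(\beta)<j$ finishes by $\hat e_\beta$. By (a), at least $j$ think times have ended by $\hat a_j$, so $a_j\le\hat a_j$. By (b), at most $m-1$ earlier batches are unfinished at time $\hat a_j$. Under FCFS the new batch has therefore started. ∎

*Proof of Theorem 5.* Note that $\Theta\asymp r$ and $b\le2N/r^2$. In particular, (B1)–(B3) apply.

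**Lower bound on the throughput.** Fix $\zeta\in(0,1)$, and put $\vartheta=(1-\zeta)\Theta$ and $N_0=\Pi(b)$. Define
$$A_j=\sum_{l=1}^n\eta^0_l+\sum_{f(\beta)<j}\Big(d_\beta+\sum_{l\in\beta}\eta_l\Big),\qquad A=A_{N_0+1}.$$
The timetable is $\hat a_j=A_j$ for $j\le N_0$, and $\hat a_j=A+(\Gamma_j-b)/\vartheta$ for $j>N_0$. It admits jobs very slowly until the counters have mixed, and then as a Poisson stream of rate $\vartheta$.

For $j\le N_0$, condition (b) is immediate. Condition (a) says that $S[j-1]<n$, which holds w.h.p. for all these $j$ by (B3).

For $j>N_0$, consider the batches with $N_0<f(\beta)<j$. Let $B_j$ count those with $\hat e_\beta>\hat a_j$, and let $R_j$ count their jobs $l$ with $\hat e_\beta+\eta_l>\hat a_j$. All earlier batches and their think times are over by time $A$. So the two conditions read
$$S[j-1]+R_j\le n-1,\qquad B_j\le m-1.\tag{9}$$

By (B1) we may take $Y(b)$ to be uniform, at the cost of a factor $1+\kappa_r$ in probabilities. Fix $\zeta'>0$. At any fixed time of the Poisson stream, except with probability $e^{-cr}$, the three counts in (9) satisfy
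$$S\le\bar H+\zeta'r,\qquad R\le\vartheta\Big(\frac1\lambda+\sum_ip_ig_i\Big)+\zeta'r,\qquad B\le\vartheta\sum_i\frac{p_ig_i}{k_i}+\zeta'r .$$
The first bound is Hoeffding's inequality, and the others are Lemma 8 in Appendix A.2. Both $m$ and $n-\bar H$ are of order $r$, so these bounds imply (9) when $\zeta'$ is small.

The expected number of rings in $[b,2N]$ at which (9) fails is thus at most $CNe^{-cr}\to0$. Also $b<\Gamma_N\le2N$ w.h.p. Lemma 6 now gives $a_N\le A+\Gamma_N/\vartheta$ w.h.p. Since $\mathbb EA\le C(n+b)=o(N/\Theta)$, we obtain $a_N\le(1+o_{\mathbb P}(1))N/\vartheta$. Here $\zeta$ is arbitrary.

**Upper bound on the throughput.** Consider the batches completed by the first $N$ jobs. W.h.p. all their service and think times are at most $C\log N$. Discarding any $n$ such times therefore changes a sum by only $o(N)$.

By Chebyshev's inequality, their total service time is $(1+o_{\mathbb P}(1))N\sum_ip_ig_i/k_i$. At most $n$ of them are unfinished at time $a_N$. Hence
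$$m\,a_N\ge(1-o_{\mathbb P}(1))\,N\sum_ip_ig_i/k_i .$$

Next, (B1), (B2), (2) and Hoeffding's inequality show that w.h.p. $S(t)\ge\bar H-\zeta'r$ throughout $[b,2N]$. So w.h.p. $S[j]\ge\bar H-\zeta'r$ for $2b\le j\le N$. During $[a_{2b},a_N]$, at most $n-\bar H+\zeta'r$ clients are then outside the batcher.

Each job $l>2b$ in one of the batches $\beta$ under consideration keeps its client outside the batcher for a time $d_\beta+\eta_l$. These periods begin after $a_{2b}$ and are disjoint for each client. All but at most $n$ of them end by $a_N$. By Chebyshev's inequality again,
$$(n-\bar H+\zeta'r)\,a_N\ge(1-o_{\mathbb P}(1))\,N\Big(\frac1\lambda+\sum_ip_ig_i\Big).$$
Letting $\zeta'\to0$ completes the proof. ∎

### 6.2 Choosing the Batch Size

Take equally likely types, a common bounded batch size $k$, and mean service time $g(k)$. Away from the thresholds, the asymptotic problem is
$$\max_k\ \min\left(\frac{mk}{g(k)},\ \frac{n-r(k-1)/2}{1/\lambda+g(k)}\right)\quad\text{subject to}\quad\frac nr>\begin{cases}\rho_k&\text{(cold start)},\\ (k-1)/2&\text{(staggered start)}.\end{cases}$$
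Dropping the term $r(k-1)/2$ and the constraint recovers the problem solved in [1]. For the staggered start the constraint only says that the objective is positive. For the cold start with $k\ge3$ it cannot be read off the objective, which is still of order $r$ at the threshold.

As an illustration, use the parameters of [1, Sect. 6.1], namely $\lambda=5\cdot10^3$ and $g(k)=3.6\cdot10^{-4}+5.2\cdot10^{-5}k$, and let $n=125m=5r\to\infty$. The formula of [1] recommends $k\approx121$, which deadlocks within $O(r)$ jobs from every start. The corrected objective is maximized at $k=10$. From a staggered start, this choice runs for exponentially many jobs. From a cold start it deadlocks w.h.p. within $14r$ jobs, by Theorem 2 and $h_{10}(7)>5.3$.

## 7 Application to the Stochastic Sandpile

Consider the complete graph with loops on $r$ sites. A site with at least $k$ particles *topples* by sending $k$ of them to independent uniform vertices. In the *fixed-energy* model, $\lfloor\rho r\rfloor$ particles are placed independently and uniformly, and none is lost. In the *driven* model, one further vertex is a sink. Particles are added one at a time at uniform vertices, and the system is stabilized after each addition.

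The density conjecture (see [7, 9]) asserts that the stationary density of the driven model equals the critical density of the fixed-energy model. On the complete graph, the latter is the density at which stabilization becomes exponentially slow [6, 8].

**Theorem 7.** *Fix $k\ge2$.*

*(i) W.h.p. the fixed-energy model stabilizes within $Cr$ topplings if $\rho<\rho_k$, and does not stabilize within $e^{cr}$ topplings if $\rho>\rho_k$.*

*(ii) Every stationary law $\mu$ of the driven model satisfies $\mu\le kr^2\boldsymbol\pi$. Hence the fraction of sites at each height $0,\dots,k-1$ concentrates exponentially at $1/k$, and the stationary density tends to $(k-1)/2$.*

Part (ii) confirms the prediction of [7]. By Theorem 3, the two densities agree only for $k=2$, and their ratio tends to $2$ as $k\to\infty$.

*Proof.* By the abelian property (see [7, Sects. 2.3 and 3.1]), the final configuration and the number of topplings do not depend on the order of legal topplings. We may therefore keep moving particles in a pool and deliver them one at a time to independent uniform vertices. A site that reaches height $k$ returns its particles to the pool. The system is stable when the pool is empty.

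For part (i), this is the cold start with $n=\lfloor\rho r\rfloor$ and $p_i=1/r$. The number of topplings is $(T-n)/k$, so (3) applies.

For part (ii), draw $y$ from $\mu$ and put $M>kr$ new particles in the pool. The final configuration again has law $\mu$. Deliver particles to each vertex at rate $1/r$. The heights then follow $Y(t)$, and the sink count $B(t)$ is an independent Poisson process of rate $1/r$. The pool has size $M+|y|-|Y(t)|-B(t)$, and this decreases by at most one at a time.

Let $t_1$ and $t_2$ be the times at which $B$ reaches $M+|y|-(k-1)r$ and $M+|y|$. The pool first empties during $[t_1,t_2]$. Given $y$, these times are independent of $Y$, and $\mathbb E(t_2-t_1)=(k-1)r^2$. As $M\to\infty$, the law of $Y(t_1)$ tends to $\boldsymbol\pi$. So (2) gives
$$\mu\le(1+(k-1)r^2)\,\boldsymbol\pi\le kr^2\boldsymbol\pi.$$
The concentration follows from Hoeffding's inequality under $\boldsymbol\pi$. ∎

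## 8 Conclusion

In a closed system with many job types and full batches, the throughput depends on the long-run mean content of the batcher, but survival depends on its transient peak. The two can differ by a factor approaching two. Additional servers and priorities do not affect the gap, whereas shortening the first batch of each type at random removes it. Our limit laws assume independent job types and bounded batch sizes, and they do not describe the window $n=H^*+o(r)$.

## A Appendix

### A.1 The Threshold for Zipf Types

*Proof of Theorem 3(iii).* Let $\ell_j=\sum_{i\le j}1/i$, with $\ell_0=0$. Put $t=vkr\ell_r$, so that $p_it=kvr/i$. By (4), $h_k$ has finite total variation on $[0,\infty)$. Hence the Riemann sums $H(t)/(rk)$ converge as $r\to\infty$, uniformly in $v>0$, to
$$F_k(v)=\int_0^1\frac{h_k(kv/u)}k\,du=v\int_v^\infty\frac{h_k(kw)}{k}\,\frac{dw}{w^2}.$$
It remains to show that $\sup_vF_k(v)\to e^{-\gamma}$.

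**Case 1: $v\ge3$.** The function $\psi(y)=y(y-k)/2$ satisfies $\psi(0)=\psi(k)=0$ and $\psi(y+1)-\psi(y)=y-(k-1)/2$. By Dynkin's formula,
$$G(w):=\int_0^w\Big(\frac{h_k(kz)}k-\frac{k-1}{2k}\Big)dz=\frac{\mathbb E\,\psi(\mathrm{Poisson}(kw)\bmod k)}{k^2}\in\Big[-\frac18,0\Big].$$
Integration by parts gives
$$F_k(v)=\frac{k-1}{2k}-\frac{G(v)}v+2v\int_v^\infty\frac{G(w)}{w^3}\,dw\le\frac12+\frac1{8v}\le\frac{13}{24}<e^{-\gamma}.$$

**Case 2: $v\le3$.** For non-integer $w$, the law of large numbers shows that $h_k(kw)/k$ tends to the fractional part $\{w\}$. By dominated convergence,
$$F_k(v)\to F(v):=v\int_v^\infty\{w\}\,w^{-2}\,dw$$
uniformly on $[v_0,3]$, for each $v_0>0$. For $v<1$, both $F_k(v)$ and $F(v)$ are at most $v(1+\log(1/v))$, because $h_k(s)\le\min(s,k)$. So the convergence is uniform on $(0,3]$.

From $\int_1^\infty\{w\}w^{-2}dw=1-\gamma$ we obtain
$$F(v)=v(1-\gamma+\ell_j-\log v)-j\qquad\text{for }j\le v\le j+1 .$$
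This expression is at most $e^{\ell_j-\gamma}-j$, with equality at $v=e^{\ell_j-\gamma}$. For $j=0,1,2$ the values are $0.561\ldots$, $0.526\ldots$ and $0.516\ldots$. The maximum of $F$ on $(0,3]$ is therefore $e^{-\gamma}$, attained at $v=e^{-\gamma}$. ∎

### A.2 Concentration for the Timetable

**Lemma 8.** *Assume (A1). Let jobs arrive from time $0$ as a Poisson stream of rate $\vartheta\le Cr$, with the counters initially independent and uniform. Fix a time $s$. Given the arrivals and the initial counters, let each batch formed before $s$ contribute an independent amount in $[0,K]$, whose mean is $w_i(u)$ if the batch has type $i$ and age $u$. Suppose that each $w_i$ is non-increasing and that $\int_0^\infty w_i\le C$. Then, for each fixed $\zeta'>0$, the total contribution $X$ satisfies*
$$\mathbb P(X\ge M+\zeta'r)\le e^{-cr},\qquad M=\vartheta\sum_i\frac{p_i}{k_i}\int_0^\infty w_i ,$$
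*with $c$ independent of $s$.*

In Section 6 we apply this with $w_i(u)=\mathbb P(d>u)$ and with $w_i(u)=k_i\,\mathbb P(d+\eta>u)$, where $d$ is a type $i$ service time and $\eta$ is a think time. The integrals are $g_i$ and $k_i(g_i+1/\lambda)$.

*Proof.* For $0<z\le1$, put $z_1=(e^{zK}-1)/K$ and $z_2=(e^{z_1K}-1)/K$. Let $M_i$ be the mean contribution of type $i$, given the arrivals and the initial counters. Since $e^{zx}\le1+z_1x$ on $[0,K]$,
$$\mathbb Ee^{zX}\le\mathbb E\exp\Big(z_1\sum_iM_i\Big).$$

Condition on the arrivals. List those of type $i$ backwards from $s$, and let $x_1\ge x_2\ge\cdots$ be the values of $w_i$ at their ages, extended by zeros. Then
$$M_i=x_j+x_{j+k_i}+x_{j+2k_i}+\cdots,$$
where $j$ is uniform on $\{1,\dots,k_i\}$, independently across types. So $M_i$ has conditional mean $\bar M_i=\sum_lx_l/k_i$. By monotonicity, it ranges over an interval of length at most $x_1\le K$.

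Hoeffding's lemma, followed by the exponential formula for Poisson processes, gives
$$\mathbb Ee^{zX}\le e^{rK^2z_1^2/8}\;\mathbb E\exp\Big(z_1\sum_i\bar M_i\Big)\le\exp\big(rK^2z_1^2/8+z_2M\big)\le\exp(zM+Cz^2r).$$
The last step uses $M\le Cr$ and $z_1,z_2=z+O(z^2)$. Markov's inequality with a sufficiently small fixed $z$ completes the proof. ∎
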